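# Exact Convergence Rates of Ball Approximation Methods for Projection on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin's methods for projecting onto an intersection of convex sets replace each set by a ball, whose radius exceeds the distance from its center to the iterate by a margin. We determine how the margin governs the rate. Assume Slater's condition, constraint gradients that are ν-Hölder on bounded sets, and a margin asymptotic to a positive multiple of the α-th power of the constraint slack. The objective error is then $O(k^{-1/q})$ with $q=\max\{1/\alpha-1,\ \alpha/\nu-1,\ (1-\nu)/(2\nu)\}$, and it decreases linearly if $q=0$. With exact feasibility restoration, every such $q>0$ is attained in $R^3$ with at most two constraints. In particular, Lin's square-root margin can give an error of exact order $1/k$ on two balls, yet it has the best worst-case exponent in his whole class when $\nu\le1/3$. An adaptive margin gives linear convergence for $\nu=1$ and the best exponent of the class for every $\nu<1$, without knowledge of ν.

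**Keywords:** Projection, Ball approximation, Rate of convergence, Zigzagging.

**AMS Subject Classification:** 65K05, 90C25, 90C30, 90C60

## 1 Introduction

We study the speed of ball approximation methods for the problem

$$\begin{array}{ll}\text{Minimize}& f(x):=\tfrac12\|x-a\|^2\\ \text{subject to}& x\in E_i:=\{x\mid g_i(x)\le0\},\quad i=1,\dots,m.\end{array}\tag{1}$$

Each $g_i$ is strictly convex and continuously differentiable on $R^n$, and some point $\hat x$ satisfies all the constraints strictly. We say that (1) has *smoothness* $\nu\in(0,1]$ if every $\nabla g_i$ is ν-Hölder on bounded sets.

The methods of [Lin, 2003], which extend those of [Lin, Han, 2004] for ellipsoids, project $a$ onto an intersection of balls and then restore feasibility. At a boundary point of $E_i$ the ball is tangent to $E_i$. At an interior point it need only contain that point in its interior and vary continuously. Lin's example achieves this by adding a multiple of $\sqrt{-g_i(x)}$ to the radius. He proves convergence, without a rate. We ask whether this added term, which we call the *margin*, affects the rate, and whether the square root is the right choice.

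For a margin $\beta(-g_i(x))^\alpha$ and smoothness ν, we show that the worst-case order of the objective error is exactly $k^{-1/q}$, where

$$q=\max\Big\{\frac1\alpha-1,\quad \frac\alpha\nu-1,\quad \frac{1-\nu}{2\nu}\Big\}.\tag{2}$$

If $q=0$, that is, if $\alpha=\nu=1$, the convergence is linear. The upper bound covers all the inexact restorations that Lin allows, and the lower bounds use exact restoration.

For Lipschitz gradients, (2) says that the exponents α and $1/\alpha$ are equally slow. The square root gives the order $1/k$. On a problem with two unit balls it does so from almost every feasible start near the solution.

For $\nu<1$ the linear margin is no longer the best. The optimal exponents are precisely those between the harmonic and arithmetic means of ν and 1:

$$\frac{2\nu}{1+\nu}\le\alpha\le\frac{1+\nu}2 .\tag{3}$$

They give the order $k^{-2\nu/(1-\nu)}$, and no ball rule in Lin's class has a better worst-case order. No exponent satisfies (3) for all ν. We therefore also give a rule with one scalar of memory that reaches this order for every $\nu<1$ and converges linearly for $\nu=1$.

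The closest rate results we know concern Lipschitz gradients. Linear convergence was proved in [Dai, 2006] for variants of the Lin–Han method on one ellipsoid. It was proved in [Auslender, Shefi, Teboulle, 2010] for the moving balls method with a strongly convex objective, and [Yu, Pong, Lu, 2021] treats a version with backtracking. Moving balls use the slack linearly, so our case $\alpha=\nu=1$ is the expected counterpart of those theorems.

Zigzagging is classical, as is the fact that similar feasible direction methods may converge linearly or sublinearly; see [Wolfe, 1972] and [Pironneau, Polak, 1973]. Hölder gradients are treated in [Nesterov, 2015] and [Chen, Kelley, Wang, 2026], but there the roughness is in the objective and the feasible set is simple. We have not found the dependence on the margin in (2), or the interval (3), in earlier work.

Section 2 describes the algorithms, Section 3 proves the upper bounds and Section 4 proves the lower bounds. We write $E=\cap_iE_i$, $x^*$ for the solution, $s_i=-g_i(x)$ for the slacks, and $\Delta=f(x)-f(x^*)$. The value of Δ at $x^k$ is $\Delta_k$, and a superscript $+$ refers to the next iterate. The notation $u\lesssim v$ means $u\le Cv$, where $C$ depends only on the problem, the parameters of the method and an upper bound for $f(x^0)$. We write $u\asymp v$ if $u\lesssim v\lesssim u$, and $u\sim v$ if $u/v\to1$.

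## 2 The Algorithms and Their Margins

### 2.1 Balls with a Margin

A *margin* is a continuous function $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. It has *exponent* $\alpha>0$ if $\phi(s)\sim\beta s^\alpha$ as $s\to0$, for some $\beta>0$.

Fix $\lambda>0$. For $x\in E$, let $B_i(x)$ be the ball with

$$\text{center}\quad x-\lambda\nabla g_i(x),\qquad\text{radius}\quad\lambda\|\nabla g_i(x)\|+\phi(s_i).$$

These balls satisfy the requirements R1–R3 of [Lin, 2003]. At points of $\partial E_i$, R3 forces every rule in Lin's class to have this form.

Squaring shows that $z\in B_i(x)$ if and only if

$$h_i(z):=\nabla g_i(x)^T(z-x)+\frac{\|z-x\|^2}{2\lambda}-p_i\le0,\tag{4}$$

where

$$p_i=\phi(s_i)\Big(\|\nabla g_i(x)\|+\frac{\phi(s_i)}{2\lambda}\Big).$$

The last factor is continuous. It is also positive, because Slater's condition gives $\nabla g_i\ne0$ on $\partial E_i$. Hence $p_i\asymp\phi(s_i)$ on bounded subsets of $E$.

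### 2.2 The Iteration

Fix $\theta\in(0,1]$ and a feasible $x^0$. An iteration from $x=x^k$ has four steps.

(i) Form the balls $B_i(x)$.

(ii) Project $a$ onto $\cap_iB_i(x)$. Call the result $y$, and put $d=y-x$.

(iii) Let $t=\max\{\tau\in[0,1]\mid x+\tau d\in E\}$. If $t=1$, put $v=y$. Otherwise put $v=x+\tau d$ for any $\tau\in[\theta t,t]$.

(iv) Let $x^{k+1}$ be any feasible point of the segment $[v,a]$.

The restoration is *exact* if $v=x+td$, which is allowed for every θ. Put

$$D=\frac{\|d\|^2}{2\lambda},\qquad\delta=f(x)-f(y).$$

Since $x$ lies in all the balls, $\delta\ge0$. Convexity of $f$ gives

$$\Delta-\Delta^+\ge\theta t\delta.\tag{5}$$

Thus all the points $x$ and $y$ lie in the ball $\{f\le f(x^0)\}$.

### 2.3 An Adaptive Margin

The *adaptive rule* keeps a number $\sigma_k$, starting from $\sigma_0=1$. It uses the balls (4) with

$$p_i=\frac{s_i}{\sigma_k},\qquad\sigma_{k+1}=\begin{cases}\min\{1,2\sigma_k\}&\text{if }x+\sigma_kd\in E,\\ \sigma_k/2&\text{otherwise.}\end{cases}$$

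Steps (ii)–(iv) are unchanged, so (5) still holds. Doubling and halving is the familiar device of [Nesterov, 2015] and of backtracking for moving balls. Here it is applied to the slack, and the centers of the balls are not affected.

## 3 Analysis of the Rate

We begin with a standard fact about sequences.

**Lemma 3.1** *Let $r_k>0$ and $q,c>0$.*

*(a) If $r_k-r_{k+1}\ge cr_k^{1+q}$, then $r_{k+1}^{-q}-r_k^{-q}\ge qc$.*

*(b) If $r_k\to0$ and $|r_k-r_{k+1}|=O(r_k^{1+q})$, then $\liminf k^{1/q}r_k>0$. If also $r_k-r_{k+1}\sim cr_k^{1+q}$, then $r_k\sim(qck)^{-1/q}$.*

Proof: We have $r_{k+1}^{-q}-r_k^{-q}=q(r_k-r_{k+1})\xi_k^{-1-q}$ for some $\xi_k$ between $r_k$ and $r_{k+1}$. In (a), $\xi_k\le r_k$. In (b), $\xi_k\sim r_k$, and we sum over $k$. Q.E.D.

The next two lemmas hold for every margin, and also for the adaptive rule with constants independent of $\sigma_k$. The multiplier bound is the usual consequence of Slater's condition.

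**Lemma 3.2** *The subproblem in Step (ii), with constraints (4), has multipliers $\mu_i\ge0$, and $\sum_i\mu_i\lesssim1$. With $\kappa=1+\sum_i\mu_i/\lambda$,*

$$\kappa d=a-x-\sum_i\mu_i\nabla g_i(x),\tag{6}$$

$$\delta=\sum_i\mu_ip_i+\frac\kappa2\|d\|^2,\qquad \Delta\le\sum_i\mu_is_i+\frac{\kappa^2}2\|d\|^2.\tag{7}$$

Proof: Choose $\eta>0$ with $g_i(\hat x)\le-2\eta$ for all $i$. At $z=x+\epsilon(\hat x-x)$, convexity gives

$$h_i(z)\le\epsilon(s_i-2\eta)+C\epsilon^2-p_i.$$

If $s_i\le\eta$, this is at most $-\epsilon\eta+C\epsilon^2$. If $s_i>\eta$, then $p_i$ is bounded away from zero, while $s_i$ is bounded above. So one small ε gives $h_i(z)\le-\eta'<0$ for all $i$, uniformly in $x$. Multipliers therefore exist.

The function $\ell=f+\sum\mu_ih_i$ is quadratic with Hessian $\kappa I$. Its minimum is $\ell(y)=f(y)\ge0$. From $\ell(z)\ge0$ we get $\eta'\sum\mu_i\le f(z)\lesssim1$. The equation $\nabla\ell(y)=0$ is (6), and $\ell(x)-\ell(y)=\kappa\|d\|^2/2$ is the identity in (7).

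Finally, $\mathcal L=f+\sum\mu_ig_i$ is 1-strongly convex, and $\nabla\mathcal L(x)=-\kappa d$ by (6). Hence $f(x^*)\ge\mathcal L(x^*)\ge\mathcal L(x)-\kappa^2\|d\|^2/2$, which is the inequality in (7). Q.E.D.

By (7), at least one of the following holds at every iteration:

$$\text{(I)}\quad\|d\|^2\gtrsim\Delta\ \text{ and }\ \delta\gtrsim\Delta;\qquad\qquad\text{(II)}\quad\sum_i\mu_is_i\ge\Delta/2.$$

A constraint with a very small slack might seem able to stop the step at once. The curvature of its ball prevents this.

**Lemma 3.3** *If (1) has smoothness ν and $d\ne0$, there is $t_0\in(0,1]$ with $t_0\gtrsim\|d\|^{1/\nu-1}$ such that*

$$t\ge\min\Big\{t_0,\ \min_{i:\,p_i>D/2}\frac{s_i}{p_i}\Big\}.$$

Proof: Let $L>0$ be a common Hölder constant of the gradients on $\{f\le f(x^0)\}$. For $\tau\in[0,1]$, (4) gives

$$g_i(x+\tau d)\le-s_i+\tau(p_i-D)+L(\tau\|d\|)^{1+\nu}.$$

Put $t_0=\min\{1,(4\lambda L)^{-1/\nu}\|d\|^{1/\nu-1}\}$. For $\tau\le t_0$ the last term is at most $\tau D/2$. The right side is then nonpositive if $p_i\le D/2$ or $\tau p_i\le s_i$. Q.E.D.

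We can now prove the two upper bounds. In both proofs we assume $\Delta>0$, which implies $d\neq0$ by (7).

**Theorem 3.4** *Let (1) have smoothness ν, let $\phi(s)\asymp s^\alpha$ near 0, and define $q$ by (2). Then every iteration satisfies*

$$\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{1+q}.$$

*Consequently $\Delta_k=O(k^{-1/q})$ if $q>0$, and $\Delta_k$ converges Q-linearly to zero if $q=0$.*

Proof: We have $p_i\asymp s_i^\alpha$. Consider an index with $p_i>D/2$. If $\alpha\ge1$, then $s_i/p_i\gtrsim1$. If $\alpha<1$, then $s_i/p_i\gtrsim p_i^{1/\alpha-1}\gtrsim\|d\|^{2/\alpha-2}$. Since $d$ is bounded, Lemma 3.3 yields

$$t\gtrsim\|d\|^\omega,\qquad\omega=\max\{1/\nu-1,\ 2/\alpha-2\}\ge0.$$

By (5) and the boundedness of Δ, it suffices to show $t\delta\gtrsim\Delta^{1+q'}$ for some $q'\le q$. In case (I) this holds with $q'=\omega/2$.

In case (II), let $S=\max\{s_i\mid\mu_i>0\}$. The multiplier bound gives $S\gtrsim\Delta$. For an index attaining this maximum, the ball constraint is active, so

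$$S^\alpha\lesssim p_i=\nabla g_i(x)^Td+D\lesssim\|d\|.$$

Suppose $\alpha\ge1$. Hölder's inequality and the multiplier bound give $\delta\gtrsim\sum\mu_is_i^\alpha\gtrsim\Delta^\alpha$. Hence $t\delta\gtrsim\Delta^{\alpha\omega+\alpha}=\Delta^{\alpha/\nu}$.

Suppose $\alpha<1$. Then $\delta\gtrsim\sum\mu_is_i^\alpha\gtrsim S^{\alpha-1}\Delta$. Hence $t\delta\gtrsim S^{q'}\Delta\gtrsim\Delta^{1+q'}$, where

$$q'=\alpha\omega+\alpha-1=\max\{\alpha/\nu-1,\ 1-\alpha\}>0.$$

Since $1-\alpha\le1/\alpha-1$, we have $q'\le q$. The rate follows from Lemma 3.1(a) if $q>0$, and is immediate if $q=0$. Q.E.D.

**Theorem 3.5** *Let (1) have smoothness ν. The adaptive rule gives $\Delta_k=O(k^{-2\nu/(1-\nu)})$ if $\nu<1$. If $\nu=1$, it gives $\Delta_k\le c^k\Delta_0$ for some $c<1$.*

Proof: In this proof put $q=(1-\nu)/(2\nu)$, and let

$$j_k=\lceil q\log_2(\Delta_0/\Delta_k)\rceil,\qquad\bar\sigma_k=2^{-j_k}\asymp\Delta_k^q.$$

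Here the constants may also depend on $\Delta_0$. Since $p_i\ge s_i$, (7) gives $\delta\gtrsim\Delta$. Lemma 3.3 gives $t\ge\min\{t_0,\sigma_k\}$.

Call iteration $k$ *good* if $t\ge\sigma_k\ge\bar\sigma_k$ or $t<\sigma_k\le\bar\sigma_k$. We claim that a good iteration has $t\delta\gtrsim\Delta^{1+q}$. For the first kind this is immediate. For the second kind, $t\ge t_0\gtrsim\|d\|^{2q}$, which settles case (I). In case (II),

$$\delta\ge\frac{\Delta}{2\sigma_k}\gtrsim\Delta^{1-q}.$$

Also $\|d\|\gtrsim\delta$, because $f$ is Lipschitz on bounded sets. Therefore

$$t\delta\gtrsim\delta^{1+2q}\gtrsim\Delta^{1+q-2q^2}\gtrsim\Delta^{1+q}.$$

Now consider the integer $V_k=|\log_2\sigma_k+j_k|$, with $V_0=0$. While $j_k$ is held fixed, a good iteration raises it by at most one, and any other iteration lowers it by one. The sequence $j_k$ is nondecreasing. If $G$ of the first $k$ iterations are good, it follows that

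$$0\le V_k\le G-(k-G)+j_k,\qquad\text{so}\qquad k\le2G+j_k.$$

If $q>0$, then (5) and Lemma 3.1(a) give $G\lesssim\Delta_k^{-q}$. Also $j_k\lesssim\Delta_k^{-q}$, so $k\lesssim\Delta_k^{-q}$. If $q=0$, then $G\ge k/2$, and each good iteration reduces Δ by a fixed factor. Q.E.D.

## 4 Projecting a point onto an edge or a ridge

Throughout this section the restoration is exact, and the choice in Step (iv) is arbitrary. Constants in bounds for a particular run may depend on its starting point.

Call (1) *regular* if all the constraints are active at $x^*$, their gradients there are linearly independent, and

$$a-x^*=\sum_i\mu_i^*\nabla g_i(x^*),\qquad\mu_i^*>0,\qquad\nabla g_i(x^*)^T(a-x^*)>0\quad\text{for all }i.$$

Put $\kappa_*=1+\sum\mu_i^*/\lambda$. Strong convexity of the Lagrangian gives

$$\Delta\ge\tfrac12\|x-x^*\|^2+\sum_i\mu_i^*s_i.\tag{8}$$

By (5) and (8), a run started close enough to $x^*$ stays in any prescribed neighborhood of $x^*$. Below, $o(1)$ refers to $x\to x^*$.

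**Lemma 4.1** *For a regular problem and any margin, $d\to0$ and $\mu\to\mu^*$ as $x\to x^*$ in $E$. For $x$ near $x^*$,*

$$\nabla g_i(x)^Td=p_i-D\quad\text{for all }i,\tag{9}$$

*and $x^+=v$ whenever $v\in\partial E$.*

Proof: The quadratic $\ell_*=f+\sum\mu_i^*h_i$ has Hessian $\kappa_*I$ and satisfies

$$\ell_*(y)\le f(y)\le f(x)=\ell_*(x)+\sum\mu_i^*p_i.$$

Since $\nabla\ell_*(x)\to0$ and $p_i\to0$, we get $d\to0$. Write (6) as $\sum\mu_i(\nabla g_i(x)+d/\lambda)=a-y$. Linear independence now gives $\mu\to\mu^*$, and (9) follows by complementarity.

If $g_i(v)=0$ and $v$ is near $x^*$, then $\nabla g_i(v)^T(a-v)>0$. By convexity, $v$ is the only feasible point of $[v,a]$. Q.E.D.

When $m=2$, we call a feasible point a *face point* if exactly one slack is zero, and we denote the other slack by $s$. For $0<\alpha<1$ we use the concave function

$$\Phi(w)=w^{1-\alpha}(1-w)^\alpha,\qquad M_\alpha:=\max_{[0,1]}\Phi=\alpha^\alpha(1-\alpha)^{1-\alpha}<1.$$

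### 4.1 Two Balls

Take $\lambda=1$ and, in $R^3$,

$$g_i(x)=x_i+\tfrac12\|x\|^2\quad(i=1,2),\qquad a=(1,1,0).\tag{10}$$

The sets $E_i$ are unit balls, and the problem is regular with $x^*=0$. For another λ one uses the functions $g_i/\lambda$. This amounts to replacing $\phi(s)$ by $\phi(s/\lambda)$, so the orders below hold for every λ.

The ball $B_i(x)$ has the same center as $E_i$. By symmetry, $y_3=0$. Moreover $p_i=P(s_i)$, where

$$P(s)=\phi(s)\big(\sqrt{1-2s}+\phi(s)/2\big)\sim\phi(s).$$

Near the origin, (9) gives the exact formula

$$g_i(x+\tau d)=-s_i+\tau p_i-\tau(1-\tau)D.\tag{11}$$

At a face point write $z=x_3$ and $P=P(s)$. From $x_i=-s_i-\|x\|^2/2$ we get $x_i=O(s+z^2)$ for $i=1,2$. From $y_i=p_i-s_i-\|y\|^2/2$ and $y\to0$ we get $\|y\|=O(s+P)$. Thus

$$0\le2D-z^2=O(s^2+P^2+z^4),\qquad\Delta=s+\tfrac32\|x\|^2\sim s+\tfrac32z^2.\tag{12}$$

If $P<s$, then $t=1$ by (11), and $x^+=y$ is a face point with

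$$s^+=s-P.\tag{13}$$

If $P>s$ and $z\neq0$, then $0<t<1$, and $x^+$ is a face point on the other sphere, with

$$s^+=t(1-t)D,\qquad s+s^+=tP,\qquad z^+=(1-t)z\ne0.\tag{14}$$

**Theorem 4.2** *Consider (10) with $\lambda=1$ and $\phi(s)\sim\beta s^\alpha$.*

*(a) If $\alpha>1$, then $\Delta_k\asymp k^{-1/(\alpha-1)}$ from every face point near $x^*$.*

*(b) If $\alpha<1$ and $q=1/\alpha-1$, then*

$$\|x^k-x^*\|^2\sim\tfrac23\Delta_k\sim(4q\beta^{-1/\alpha}k)^{-1/q}$$

*from every face point near $x^*$ with $x_3\ne0$, and from Lebesgue almost every feasible point near $x^*$. For the square-root margin this reads $\sqrt k\,\|x^k-x^*\|\to\beta/2$.*

Proof: The iterates converge by Theorem 3.4. Part (a) follows from (13), Lemma 3.1(b) and (12), since $z=0$ after one step.

For (b), start at a face point with $z\ne0$. Since $s=o(P)$, (14) holds at every step. Put

$$w=\frac{z^2}{2P},\qquad u=\frac{(1-t)D}{P}=\frac{s^+}{s+s^+}\in(0,1).$$

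Then

$$w^+=(1+o(1))(1-t)^2\,w\Big(\frac{1-u}u\Big)^\alpha.\tag{15}$$

By (12), $(1-t)w\le u$. Hence $w^+\le(1+o(1))\Phi(u)$, and so $\limsup w_k\le M_\alpha<1$. Now (12) gives $D/P=w+o(1)$, so $u$ stays away from 1. Therefore

$$t=\frac{s}{(1-u)P}\to0,\qquad u=w+o(1).$$

For large $k$, (15) shows that $w^+\ge w$ when $w\le1/4$, and that $w^+$ is bounded away from zero when $w>1/4$. Thus the set Ω of limit points of $\{w_k\}$ is a compact subset of $(0,1)$, and

$$w_{k+1}=\Phi(w_k)+o(1).$$

It follows that $\Omega\subset\Phi(\Omega)$. Unless $w=1/2$, the number $\Phi(w)$ lies strictly between $w$ and $1-w$, so it is closer to $1/2$ than $w$ is. Considering a point of Ω farthest from $1/2$ shows that $\Omega=\{1/2\}$.

Hence $P\sim z^2$ and $t\sim2s/z^2$. Consequently

$$z^2-(z^+)^2\sim4s\sim4(z^2/\beta)^{1/\alpha}.$$

Lemma 3.1(b) and (12) give the stated asymptotics.

Finally take an interior starting point with $s_1\ne s_2$ and $x_3\ne0$. Since $p_i>s_i$, we have $0<t<1$. So $x^1\in\partial E$, and its third coordinate is nonzero. It is a face point unless both expressions (11) vanish at $\tau=t$. In that event $s_1-s_2=t(p_1-p_2)$, so $(s_1,s_2)$ determines $t$, and then $D$.

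For fixed $(s_1,s_2)$, the point $x$ lies on a circle around the line through the two centers, and $y$ is a fixed point off that line. At most two points of the circle have a prescribed distance from $y$. Since $(s_1,s_2,x_3)$ are smooth coordinates near 0, Fubini's theorem shows that the exceptional starting points form a null set. Q.E.D.

The same example settles uniform linear convergence for all margins, whether or not they have an exponent.

**Corollary 4.3** *A margin satisfies $\phi(s)\asymp s$ near 0 if and only if the following holds. For every problem of smoothness 1 and every $R>0$, there is $c<1$ such that $\Delta^+\le c\Delta$ at all feasible points with $\Delta\le R$.*

Proof: One direction is Theorem 3.4. For the other we use (10).

If $\phi(s)/s\to0$ along a sequence $s\to0$, take face points with these slacks and $z=0$. By (12) and (13), $\Delta^+/\Delta\to1$.

If $\phi(s)/s\to\infty$ along such a sequence, take face points with $z^2=P$. Then $D/P\to1/2$, and (14) gives $t\le s/(P-D)\to0$. Hence $\Delta^+\ge\frac32(1-t)^2z^2\sim\Delta$. Q.E.D.

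### 4.2 General Edges

The zigzag does not depend on the symmetry of (10). For the square-root margin, the condition on the gradients below says that their lengths differ by a factor less than two.

**Theorem 4.4** *Let (1) be regular with $n\ge3$, $m=2$ and smoothness 1, and let the margin have exponent $\alpha<1$. Put $G_i=\|\nabla g_i(x^*)\|$, and suppose that*

$$r:=\max\{G_1/G_2,\ G_2/G_1\}<1/M_\alpha.$$

*Then every neighborhood of $x^*$ contains a nonempty relatively open subset of $\partial E$ from which $\Delta_k\asymp k^{-\alpha/(1-\alpha)}$.*

Proof: Choose $w_+\in(rM_\alpha,1)$, and then $w_->0$ so small that $\Phi(w_\pm)>rw_-$. By concavity, both $r\Phi$ and $\Phi/r$ map $J=[w_-,w_+]$ into its interior.

Let $\pi(x)$ be the component of $a-x$ orthogonal to $\nabla g_1(x)$ and $\nabla g_2(x)$. It is Lipschitz near $x^*$ and vanishes at $x^*$. At a face point with $s_i=s>0$ and $s_j=0$, define

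$$w=\frac{\|\pi(x)\|^2}{2\lambda\kappa_*^2p_i}.$$

The following estimates are uniform for $w\in J$. By (6), the component of $d$ orthogonal to the gradients is $\pi/\kappa$. By (9), the remaining component is $O(p_i+D)=O(\|d\|^2)$. Hence $D\sim wp_i$. For $l=1,2$,

$$g_l(x+\tau d)=-s_l+\tau(p_l-D)+O(\tau^2D).$$

So constraint $i$ stops the step at $t\sim s/((1-w)p_i)\to0$. There constraint $j$ has the positive slack $s^+\sim tD\sim sw/(1-w)$. Also $\pi(x^+)-\pi(x)=O(t\|\pi(x)\|)$. Since $p_l\sim\beta G_ls_l^\alpha$, we obtain

$$w^+=(G_i/G_j)\Phi(w)+o(1).$$

A run that starts close enough to $x^*$ with $w\in J$ therefore keeps $w\in J$. Along this run, $\|\pi\|^2$ changes in each step by

$$O(t\|\pi\|^2)=O(s)=O(\|\pi\|^{2/\alpha}).$$

Lemma 3.1(b) and (8) give $\Delta_k\gtrsim\|\pi(x^k)\|^2\gtrsim k^{-\alpha/(1-\alpha)}$. Theorem 3.4 gives the reverse bound.

It remains to find starting points. Complete the slacks to $C^1$ coordinates $(s_1,s_2,\xi)$ centered at $x^*$, with $\xi\in R^{n-2}$, and fix a small $\xi\ne0$. At $(0,0,\xi)$ we have $\pi\ne0$. Otherwise $a-x$ would be a combination of the active gradients with coefficients near $\mu^*$, and $x$ would be optimal.

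On the curve $(s,0,\xi)$, the value of $w$ thus tends to infinity as $s\to0$, and it is $O(\|\xi\|^{2-\alpha})$ at $s=\|\xi\|$. So it takes a value in the interior of $J$. This is a relatively open condition on $\partial E$. Q.E.D.

### 4.3 Ridges

For $\nu<1$ there is a second kind of zigzag, across a ridge of a single constraint. In $R^3$ let

$$g_1(x)=\frac{|x_1|^{1+\nu}}{1+\nu}+x_3+\tfrac12(x_2^2+x_3^2),\qquad g_2(x)=x_2+\tfrac12\|x\|^2.$$

*Problem A* has the single constraint $g_1$ and $a=(0,0,K)$. *Problem B* has both constraints and $a=(0,1,K)$. For $K>0$, both are regular, have smoothness ν, and have $x^*=0$.

**Theorem 4.5** *Let $0<\nu<1$ and $\lambda>0$, and let $K$ be sufficiently large.*

*(a) Problem A has starting points from which $\Delta_k\gtrsim k^{-2\nu/(1-\nu)}$. This holds for every ball rule in Lin's class with constant λ, and for the adaptive rule.*

*(b) If the margin has exponent $\alpha>\nu$, Problem B has starting points from which $\Delta_k\gtrsim k^{-\nu/(\alpha-\nu)}$.*

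Proof: We first use a margin with an exponent. The number $b=K/(\lambda\kappa_*)$ lies in $(0,1)$ and tends to 1 as $K\to\infty$. Choose $K$ so that $\nu(2-b)<1$.

Consider a feasible $x$ near 0 with $g_1(x)=0$ and $x_1\ne0$. Put $\zeta=(1+K)|x_2|/\kappa_*$ in Problem A and $\zeta=p_2$ in Problem B. Let

$$w=\frac{\zeta}{b\lambda|x_1|^\nu}.$$

All the estimates below are uniform for $w$ in a compact subset of $(0,\infty)$.

By (6), $d_1\sim-b\lambda\,\mathrm{sgn}(x_1)|x_1|^\nu$. By (9) with $i=1$, $d_3=o(\|d\|)$. In Problem A, (6) gives $|d_2|\sim\zeta$. In Problem B, (9) with $i=2$ gives $d_2=\zeta+o(\|d\|)$. In both cases,

$$2\lambda D\sim(1+w^2)d_1^2,\qquad\|d\|\asymp\zeta\asymp|x_1|^\nu.$$

For $\rho\in[1/2,2]$, the step $\tau=(1+\rho)|x_1|/|d_1|$ takes the first coordinate to $-\rho x_1$. It satisfies $\tau\asymp\zeta^{1/\nu-1}\to0$. Using $\nabla g_1(x)^Td=-D$, we find

$$\begin{aligned}g_1(x+\tau d)&=-\tau D+|x_1|^{1+\nu}\Big(\frac{\rho^{1+\nu}-1}{1+\nu}+1+\rho\Big)+\frac{\tau^2}2(d_2^2+d_3^2)\\&=(1+\rho)|x_1|^{1+\nu}\Big(H(\rho)-\frac b2(1+w^2)+o(1)\Big),\end{aligned}\tag{16}$$

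where

$$H(\rho)=1+\frac{\rho^{1+\nu}-1}{(1+\nu)(1+\rho)}.$$

We have $H'>0$, $H(1)=1$ and $H'(1)=1/2$. For $w$ near $w_*=\sqrt{2/b-1}$, define

$$\rho(w)=H^{-1}\big(b(1+w^2)/2\big),\qquad\Psi(w)=w\rho(w)^{-\nu}.$$

Then $\Psi(w_*)=w_*$ and

$$\Psi'(w_*)=1-2\nu bw_*^2=1-2\nu(2-b)\in(-1,1).$$

Choose a compact interval $J\subset(0,\infty)$ centered at $w_*$, so small that $\rho(J)\subset(1/2,2)$ and Ψ maps $J$ into its interior.

Let $w\in J$. By (16) and convexity, the segment $[x,y]$ leaves $E_1$ at a step τ with $\rho=\rho(w)+o(1)$. In Problem A, this step changes $x_2$ by

$$\tau|d_2|\asymp\zeta^{1/\nu}\asymp|x_2|^{1/\nu}=o(|x_2|).\tag{17}$$

In Problem B, it decreases $s_2$ by

$$\tau(p_2-D)+\tfrac12\tau^2\|d\|^2\asymp\zeta^{1/\nu}\asymp s_2^{\alpha/\nu}=o(s_2),\tag{18}$$

so the second constraint does not stop the step. In both problems, therefore, $t=\tau$, $g_1(x^+)=0$ and $\zeta^+\sim\zeta$. Thus

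$$w^+=\Psi(w)+o(1).$$

Near 0, both $(x_1,x_2)$ and $(x_1,s_2)$ are coordinates on $\partial E_1$. We can therefore start arbitrarily near 0 with $w=w_*$, and the run then keeps $w\in J$.

Apply Lemma 3.1(b). In Problem A, (17) gives $|x_2^k|\gtrsim k^{-\nu/(1-\nu)}$. In Problem B, (18) gives $s_2(x^k)\gtrsim k^{-\nu/(\alpha-\nu)}$. Both bounds on $\Delta_k$ now follow from (8).

The run for Problem A never leaves $\partial E_1$. There all the rules named in (a) use the same ball, so they produce the same run. Q.E.D.

Together these examples give our main theorem.

**Theorem 4.6** *Let $0<\nu\le1$, $\lambda>0$, and let the margin have exponent α, with $(\alpha,\nu)\ne(1,1)$. Define $q$ by (2).*

*(a) Every run on a problem of smoothness ν has $\Delta_k=O(k^{-1/q})$, whether or not the restoration is exact.*

*(b) Some problem of smoothness ν with $n=3$ and $m\le2$ has a run with exact restoration for which $\Delta_k\asymp k^{-1/q}$.*

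*(c) If $\nu<1$, the best worst-case order among all ball rules in Lin's class is $k^{-2\nu/(1-\nu)}$. The margin attains it if and only if (3) holds.*

Proof: Part (a) is Theorem 3.4.

For (b), note that (10) has every smoothness ν. If $q=1/\alpha-1$, use Theorem 4.2(b). If $q=\alpha/\nu-1$, use Theorem 4.2(a) when $\nu=1$ and Theorem 4.5(b) when $\nu<1$. If $q=(1-\nu)/(2\nu)$, use Theorem 4.5(a).

The lower bound in (c) is Theorem 4.5(a). Condition (3) says exactly that neither of the first two terms of (2) exceeds the third. Q.E.D.

## 5 Comments and Open Questions

Each term of (2) has its own cause. The first comes from a margin that is too large, so that two constraints take turns cutting the step short. The second comes from a margin that is too small, so that a slack is used up slowly, especially when another constraint keeps the steps short. The third comes from the short chords across a ridge, which no margin can lengthen.

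For $\nu<1$, the linear margin needs order $\epsilon^{-(1-\nu)/\nu}$ iterations in the worst case to reach $\Delta_k\le\epsilon$. This is the square of the best order in the class. The square-root margin attains the best order exactly when $\nu\le1/3$.

Our lower bounds concern these ball methods and are not bounds for all first-order methods. They also leave open whether a carefully chosen inexact restoration can improve the rate for a poor margin. Another open question is the typical rate on an edge when the two gradient lengths violate the condition of Theorem 4.4.
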